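# How long must Kac walk? A sharp threshold for the Johnson–Lindenstrauss property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run Kac's walk on $\mathbb R^d$ for $T$ steps and keep $k$ random coordinates. We determine, including the leading constant, how large $T$ must be for this map to preserve the norms of $n\ge d$ given points up to a factor $1\pm\epsilon$. If $k=d^{\alpha+o(1)}$, $\log n=d^{\beta+o(1)}$ and $\epsilon=d^{-\gamma+o(1)}$, with $\beta+2\gamma\le\alpha<1$, the threshold is $\frac12\tau_*d\log d$ for an explicit $\tau_*(\alpha,\beta,\gamma)$. With any smaller leading constant, the map fails on a fixed set of sparse vectors. With any larger one, it succeeds at the optimal dimension $k=C\epsilon^{-2}\log n$, where $C$ depends on the constant and the exponents. For fixed $\epsilon$ and optimal dimension, more points need fewer steps: the threshold falls from about $3.89\,d\log d$ to about $1.79\,d\log d$ as $\beta$ increases from $0$ to $1$. For $\epsilon=d^{-o(1)}$, we also find the optimal constant when random coordinates may be deleted during the walk.

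## 1 Introduction

Call a linear map $\Psi$ *$\epsilon$-accurate* on $X\subset\mathbb R^d$ if $|\|\Psi x\|_2^2-\|x\|_2^2|\le\epsilon\|x\|_2^2$ for all $x\in X$. By the Johnson–Lindenstrauss (JL) lemma [9], every set of $n$ points admits such a map into $O(\epsilon^{-2}\log n)$ dimensions. Ailon and Chazelle [1] proposed to construct one from the Kac walk, a product of random rotations in coordinate planes. They conjectured that $O(d\log d+\mathrm{poly}(\log n,\epsilon^{-1}))$ rotations suffice.

Jain, Pillai and Smith [7] proved that $20d\log n$ steps suffice. They also essentially confirmed the conjecture by alternating shorter walks with deletions of random coordinates. With Sah and Sawhney [6], they gave a two-stage algorithm whose first stage has $12d\log d$ steps. Its total cost is $O(d\log d)$ when $\log n\le\epsilon\sqrt d/\mathrm{polylog}\,d$.

For a single walk, Chiclana [3] obtained the optimal dimension with $O(d\log d)$ steps in a smaller range of $n$. He also removed a factor $\log\log d$ from the analysis in [6] of rotations by the fixed angle $\pi/4$. Pillai, Smith and Vaikuntanathan [11] gave another single-walk analysis, with additional logarithmic factors.

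These are all upper bounds. A sharp constant is known for a related problem: Jain and Mizgerd [5] proved that the image of one coordinate vector has total variation cutoff at $C_{\rm BRW}\,d\log d$ steps, where $C_{\rm BRW}\approx3.8916$. That result concerns one vector, whereas a JL transform must handle as many as $\exp(d^\beta)$ at once.

Theorems 1.1 and 1.2 give matching upper and lower bounds for the JL problem, and so show how far the step counts in [6, 7] can be reduced.

### 1.1 The subsampled Kac walk

Fix the law of a random angle $\theta$ with $\sin2\theta\ne0$ almost surely. The uniform law gives the usual Kac walk. A *step* chooses a uniform ordered pair of distinct coordinates and rotates their plane by an independent copy of $\theta$. Let $R_T$ be a product of $T$ independent steps, let $\Omega$ be an independent uniform $k$-subset of $[d]$, and set
$$\Psi:=\sqrt{d/k}\cdot\mathrm{Proj}_\Omega R_T.$$

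Write $U=\cos^2\theta$ and $V=\sin^2\theta$, and define
$$\varphi(r):=1-\mathbb E[U^r+V^r],\qquad \mu:=\varphi'(1),\qquad f(a):=a\,\varphi(1/a).$$
The function $f$ is strictly concave on $(0,1)$ and tends to $0$ at both ends. Let $a_*$ be its maximizer. For $\beta,\gamma\ge0$ and $\beta+2\gamma\le\alpha<1$, put
$$\tau_*(\alpha,\beta,\gamma):=\min_{\substack{0<a\le a_*\le b<1\\ f(a)=f(b)}}\frac{\gamma+1-\alpha+\alpha a+\beta(1-b)}{f(a)}.\tag{1}$$

### 1.2 Main results

**Theorem 1.1.** *Fix the angle law, $\tau>0$, and $\beta,\gamma\ge0$ with $\beta+2\gamma\le\alpha<1$. Let $d\to\infty$ with $n\ge d$, $\epsilon\le1/2$, and*
$$k=d^{\alpha+o(1)},\qquad\log n=d^{\beta+o(1)},\qquad\epsilon=d^{-\gamma+o(1)},\qquad T=\lfloor\tfrac\tau2d\log d\rfloor.$$

1. *If $\tau<\tau_*$, there is a deterministic set of at most $n$ points on which $\Psi$ is $\epsilon$-accurate with probability $o(1)$.*
2. *If $\tau>\tau_*$, there is a constant $C$, depending only on the fixed data, with the following property. If $k\ge C\epsilon^{-2}\log n$, then $\Psi$ is $\epsilon$-accurate on any fixed set of $n$ points with probability $1-o(1)$.*

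The second result concerns algorithms modeled on those of [6, 7]. A *schedule* is a deterministic sequence of steps and $d-k$ deletions, in any order. A step acts on a uniform pair of surviving coordinates, and a deletion removes a uniform surviving coordinate. The output is multiplied by $\sqrt{d/k}$.

**Theorem 1.2.** *Fix the angle law, $\tau>0$ and $\beta\in[0,1)$. Let $n\ge d$, $\log n=d^{\beta+o(1)}$ and $\epsilon=d^{-o(1)}\le1/2$.*

1. *If $\tau<1+\beta/\mu$, there is a set of at most $n$ points on which every schedule with $k\le d/2$ and at most $\frac\tau2d\log d$ steps is $\epsilon$-accurate with probability $o(1)$.*
2. *If $\tau>1+\beta/\mu$, some schedule with $k=O(\epsilon^{-2}\log n)$ and at most $\frac\tau2d\log d$ steps is $\epsilon$-accurate on any fixed set of $n$ points with probability $1-o(1)$. The implicit constant depends only on the fixed data.*

**Remark 1.3.**

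- For fixed $\epsilon$ and optimal dimension, $\tau_*(\beta,\beta,0)=\min(1-\beta(b-a))/f(a)$. This decreases from $1/\max f$ to $1+1/\mu$. For uniform angles, $\mu=2\log2-1$ and $1/(2\max f)=C_{\rm BRW}$. Thus, when $\beta>0$, the walk is an optimal JL transform before a single column has mixed. The thresholds for $T/(d\log d)$ are approximately as follows.

| Angle | One walk, $\beta=0$ | One walk, $\beta\to1$ | With deletions |
|---|---|---|---|
| uniform | $3.892$ | $1.794$ | $0.5+1.294\beta$ |
| $\pi/4$ | $1.932$ | $1.221$ | $0.5+0.721\beta$ |

- The value of (1) is unchanged if we allow all $a\le b$ and use the denominator $\min\{f(a),f(b)\}$. Since $U^r+V^r\ge2^{1-r}$ for $r\ge1$, the angle $\pi/4$ minimizes $\tau_*$ over all angle laws.
- Part 1 of Theorem 1.1 also holds for $\Omega=[k]$, since its test set is invariant, up to sign, under signed permutations. Part 2 holds for $\Omega=[k]$ after a random signed permutation of the input. Both facts follow from the symmetry in Section 2.2.

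### 1.3 Notation and organization

Logarithms are natural. We write $v[i]$ for a coordinate of $v$ and $v_J$ for $\mathrm{Proj}_Jv$. We put $q=k/d$ and $p=\lceil\log n\rceil$. "Whp" means with probability $1-o(1)$. Inessential rounding is ignored.

We write $A\lesssim B$ for $A\le d^{o(1)}B$. The walk will be cut into $L$ blocks, where $L$ is a large constant, and we set
$$\eta:=\tau/L,\qquad\Delta:=d^{2\eta}.$$
We write $A\preceq B$ if $A\le d^{O(\eta)}B$ for large $d$, where the constant in the exponent does not depend on $L$.

The lower bound comes from a rare sampled row that first splits unusually slowly and then branches into many large entries. For the upper bound, we show that paths through the walk can be grouped into packets that first merge and then spread. This is inspired by Haagerup's inequality on free groups [4]. Section 2 collects preliminary facts, two of which are proved in the appendices. Section 3 develops the packets and treats sparse vectors. Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.2.

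## 2 Preliminaries

### 2.1 Concentration inequalities

Let $\pi$ be a uniform bijection, $z$ a fixed vector, and $h_i$ nondecreasing functions. The variables $h_i(z[\pi(i)])$ are negatively associated [8]. Hence the expectation of a convex function of their sum is at most what it would be for independent variables [12]. If they are nonnegative, the same holds for their product.

We may therefore apply the inequalities of Chernoff, Hoeffding and Bernstein [13] to permuted sums, treating positive and negative coefficients separately. We may also use Rosenthal's inequality for nonnegative terms:
$$\mathbb E\Big(\sum X_i\Big)^\rho\le C_\rho\Big[\Big(\sum\mathbb EX_i\Big)^\rho+\sum\mathbb EX_i^\rho\Big],\qquad\rho\ge1.$$

**Lemma 2.1.** *Let $\pi:J\to J'$ be a uniform bijection, let $\sigma_i$ be independent uniform signs, and put $X_i=\sigma_it[i]v[\pi(i)]$. For $u\ge1$, with probability at least $1-3e^{-u}$,*
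$$\Big|\sum_{i\in J}X_i\Big|\le2\sqrt{u/|J|}\,\|t\|_2\|v\|_2+\max_{|I|\le3u}\sum_{i\in I}|X_i|.$$

*Proof.* Put $\rho=\|t\|_2\|v\|_2/\sqrt{u|J|}$. The expected number of $i$ with $|X_i|>\rho$ is at most $u$. By Chernoff's inequality, this number exceeds $3u$ with probability at most $e^{-u}$. The sum $Z$ of the other terms satisfies
$$\mathbb Ee^{\pm Z/\rho}\le\prod_i\mathbb E\cosh\big(\min\{|X_i|/\rho,1\}\big)\le e^u.$$
Thus $\Pr(|Z|>2u\rho)\le2e^{-u}$. ∎

### 2.2 Blocks of the walk

Reversing an ordered pair changes $\theta$ to $-\theta$. The law of a step is therefore invariant under conjugation by signed permutations, a symmetry also exploited in [3].

Cut $R_T$ into independent blocks $B_1,\dots,B_L$ of equal length. Conjugate $B_\ell$ by an independent uniform signed permutation $\Pi_\ell$, and put $\Pi_0=\mathrm{Id}$. The matrices $\Sigma_\ell=\Pi_\ell^{-1}\Pi_{\ell-1}$ are independent and uniform, and the leftmost factor $\Pi_L$ can be absorbed into $\Omega$. Define
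$$A_\ell:=B_\ell\Sigma_\ell,\qquad Q_\ell:=A_L\cdots A_{\ell+1},\qquad\Psi_\ell:=q^{-1/2}\mathrm{Proj}_\Omega Q_\ell.$$
We may then replace $\Psi$ by $\Psi_0$. The same argument applies to blocks of unequal lengths.

**Lemma 2.2.** *Fix $0<\eta<1/10$, and let $B$ be a walk with $(\eta/2+o(1))d\log d$ steps.*

1. *Whp every row and column of $B$ has at most $\Delta$ nonzero entries.*
2. *For fixed $r\ge1$, each row or column $y$ satisfies $\mathbb E\sum_i|y[i]|^{2r}=d^{-\eta\varphi(r)+o(1)}$.*
3. *For fixed $a\in(0,1)$, there is $w=d^{-\eta(f(a)-af'(a))+o(1)}$ such that whp at least $d^{1-\eta f'(a)-o(1)}$ entries of $B$ have square at least $w$.*

*Moreover, for every $T$, each column $y$ of $R_T$ satisfies*
$$\mathbb E\|y\|_4^4\le e^{-2\varphi(2)T/d}+3/(d-1).\tag{2}$$

### 2.3 The variational problem

Every angle law satisfies $f(1/3)=f(1/2)=\mathbb E[UV]=:f_0$. A pair $(a,b)$ in (1) therefore has either $a\le1/3$ and $b\ge1/2$, or $1/3<a\le b<1/2$.

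**Lemma 2.3.** *Let $(a,b)$ attain the minimum in (1).*

1. *If $\alpha>0$, then $\tau_*=\alpha/f'(a)+\beta/|f'(b)|$. If $\alpha=0$, then $a=b=a_*$.*
2. *$(\tau_*-1)f_0\ge\gamma+(1-\alpha)/2$.*
3. *If $b<1/2$, then $\tau_*f_0\ge\gamma+(1-\alpha+\beta)/2+1/3$.*

## 3 Path estimates for the Kac walk

In this section, $\tau>\tau_*$ and $k\ge\epsilon^{-2}p$. Fix a minimizer $(a,b)$ of (1). By Lemma 2.3, we can fix $\zeta>0$ such that
$$\tau f(a)>\gamma+1-\alpha+\alpha a+\beta(1-b)+3\zeta,\tag{3}$$
$$(\tau-1-\zeta)f_0>\gamma+(1-\alpha)/2,\tag{4}$$
$$\tau f_0>\gamma+(1-\alpha+\beta)/2+1/3+3\zeta\qquad\text{if }b<1/2.\tag{5}$$

Form a graph with layers $0,\dots,L$, each a copy of $[d]$. A nonzero entry $A_\ell(v,u)$ gives an edge of *weight* $A_\ell(v,u)^2$ from $u$ in layer $\ell-1$ to $v$ in layer $\ell$. Paths go forward through the layers, and their weights multiply. The paths between a given vertex and a given layer have total weight $1$, so at most $1/w$ of them have weight at least $w$. Whp all in-degrees and out-degrees are at most $\Delta$.

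An edge has *class* $j$ if its weight lies in $(2^{-j-1},2^{-j}]$. It is *negligible* if $2^{-j}<d^{-10}$. The *type* of a path without negligible edges is its sequence of classes. There are $\lesssim1$ types.

### 3.1 Cones and packets

Given a nonempty set of *seeds* in one layer and a type, their *cone* is the set of endpoints of the paths of that type from the seeds. A cone $K$ is *wide* if $|K|>d/\Delta^2$. Put $\omega=\lceil2/\eta\rceil$.

**Lemma 3.1.** *Whp the following holds for every cone $K$ that is not wide and lies in a layer $\ell<L$. If $K$ has $c$ seeds, there is $I(K)\subseteq K$ with $|I(K)|\le\omega c$ such that each vertex of layer $\ell+1$ has fewer than $\omega$ neighbors in $K\setminus I(K)$.*

*Proof.* Fix the seeds and the type, and condition on $A_1,\dots,A_\ell$ and $B_{\ell+1}$. While some vertex has at least $\omega$ neighbors in what remains of $K$, move $\omega$ of them to $I(K)$.

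If this happens $c$ times, then $\Sigma_{\ell+1}$ maps $K$ onto a set containing $c$ disjoint $\omega$-subsets of row supports of $B_{\ell+1}$. This has probability at most
$$(d\Delta^\omega)^c(|K|/d)^{\omega c}\le d^{-3c}.$$
Sum over $c$, the at most $d^c$ seed sets, the layers and the types. ∎

Fix a set $S$ of at most $m$ vertices in one layer. A *packet* is a set of paths of one type from $S$ to some layer, together with a cone $K$ and a number $N\ge1$. The seed layer of $K$ divides the type into an initial and a final part, and $K$ must have the final part as its type. Writing $c$ for the number of seeds, we require:

- **(P1)** $cN\lesssim m$, and each seed is reached from $S$ by at least $N/(2\Delta)$ paths of the initial type.
- **(P2)** All paths in the packet end in $K$, and $\lesssim N$ of them end at any one vertex.

The paths of length zero form a packet with seeds $S$ and $N=1$.

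**Lemma 3.2.** *On the events above, the non-negligible one-edge extensions of a packet whose cone is not wide can be partitioned into $\lesssim1$ packets.*

*Proof.* Fix the class of the new edge. The extensions of paths ending in $K\setminus I(K)$ form a packet with the same seeds and the same $N$.

For $v\in I(K)$, let $n(v)$ count the paths in the packet that end at $v$. Then $\sum_vn(v)\lesssim cN\lesssim m$. Group the extensions of these paths according to the dyadic interval $[N',2N')$ containing the number of extensions with the same endpoint.

At any endpoint in one group, the vertices with $n(v)<N'/(2\Delta)$ supply at most $N'/2$ paths. The numbers $2n(v)/N'$ on the other vertices therefore form a fractional cover of these endpoints by their neighbors along the fixed class. Random rounding gives a cover with $\lesssim m/N'$ vertices. Take these as the new seeds. ∎

We apply Lemma 3.2 repeatedly, stopping a packet when its cone becomes wide or it reaches layer $L$.

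We will need to allow some sign changes. Label the coordinates by the binary expansions of $1,\dots,d$. Let $\mathcal D$ be the group of diagonal matrices $\mathrm{diag}((-1)^{\langle\chi,i\rangle})$, where $\chi$ ranges over binary vectors of the same length. Then $|\mathcal D|\le2d$. A *masked walk* replaces each $A_\ell$ by $A_\ell D_\ell$, for fixed $D_\ell\in\mathcal D$. It has the same law and the same weighted graph as the original walk.

Let $u$ be supported on $S$, with $\|u\|_\infty\le m^{-1/2}$. Expanding the image of $u$ over paths assigns a vector $y$ to each packet. If the paths of the packet have weight of order $w$, then
$$\|y\|_\infty\lesssim\lambda:=N\sqrt{w/m},\qquad\lambda^2|K|\lesssim\Delta.\tag{6}$$
For the second bound, count paths into and out of the seeds to get $N|K|\lesssim\Delta c/w$, and use $cN\lesssim m$.

Moreover, $y$ lies in a subspace $W\subseteq\mathbb R^K$ with $\dim W\le\Delta c$. This subspace depends only on the seeds, the type and the masked walk up to the layer of $K$. Indeed, in the seed layer and the next one we take $W=\mathbb R^K$. Each later extension deletes the coordinates $I(K)$ and applies a fixed linear map.

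### 3.2 The weight through a vertex

For each $\ell$, let $Y_\ell$ be a subset of layer $\ell$, determined by $A_1,\dots,A_\ell$, such that whp
$$|Y_\ell|\le d^{1+\zeta-\ell\eta}.\tag{7}$$
By (4), $Y_L$ is then empty. Fix a layer $\ell_0$. For a vertex $v$ in a layer $\ell\ge\ell_0$, define the following sums over paths of weight $w$:
$$\mathrm{In}(v):=\sum_{Y_{\ell_0}\to v}w^{1/b},\qquad\mathrm{Out}(v):=\sum_{j\text{ in layer }L}\ \sum_{v\to j}(q+1_\Omega(j))\,w^{1/b}.$$

**Lemma 3.3.** *Whp, for all $v$ in layers $\ell_0,\dots,L-1$,*
$$(\mathrm{In}(v)\,\mathrm{Out}(v))^b\preceq k^ad^{\zeta-\tau f(a)}.$$
*This holds for any $1\le k\le d$ and any fixed $a\le b$ with $f(a)=f(b)$.*

*Proof.* Put $g=f(a)$ and $\rho=b/a$. Let $M_1$ and $M_\rho$ be the averages of $\mathrm{In}$ and $\mathrm{In}^\rho$ over a layer. A value in the next layer is a permuted sum whose coefficients $|B(v,u)|^{2/b}$ add up to at most $1$. By Lemma 2.2 and the inequalities of Rosenthal and Markov, the new averages satisfy whp
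$$M_1'\lesssim d^{-\eta g/b}M_1,\qquad M_\rho'\lesssim d^{-\eta g/a}M_\rho+M_1^\rho.$$
Since $g/b\le g/a\le1$, induction from (7) gives $M_1\lesssim d^{\zeta-\ell\eta g/b}$ and $M_\rho\lesssim d^{\rho\zeta-(\ell-1)\eta g/a}$ in layer $\ell$.

The same recursion runs backward for $\mathrm{Out}$, starting from $M_1,M_\rho=O(q)$. It bounds the average of $\mathrm{Out}^\rho$ in layer $\ell$ by $qd^{-(L-\ell-1)\eta g/a+o(1)}$.

The values of $\mathrm{In}$ and $\mathrm{Out}$ in layer $\ell$ are matched by the independent permutation $\Sigma_{\ell+1}$. Another application of Markov's inequality gives
$$\sum_v(\mathrm{In}(v)\,\mathrm{Out}(v))^\rho\lesssim k\,d^{\rho\zeta-(\tau-2\eta)g/a}.$$
Raise this to the power $a$. ∎

### 3.3 Sparse vectors

Put $G=q^{-1}\mathrm{Proj}_\Omega-\mathrm{Id}$. The following is the main technical estimate.

**Proposition 3.4.** *Whp, for all $1\le m\le p$ and all $m$-sparse unit vectors $u,u'$ supported on $Y_\ell,Y_{\ell'}$ respectively,*
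$$|\langle Q_\ell u,GQ_{\ell'}u'\rangle|\preceq\sqrt{m/k}+\epsilon d^{-\zeta}.$$
*This holds simultaneously for all choices of masks in the two products.*

*Proof.* Put $\Gamma(y,y')=q\langle y,Gy'\rangle$ and $M=\epsilon qd^{-\zeta}$. We must bound $\Gamma$ by $\sqrt{mq/d}+M$, up to a factor $d^{O(\eta)}$.

*Step 1: three kinds of vectors.* Sort the coordinates of $u$ and split them dyadically. This gives $O(\log d)$ vectors, each $m'$-sparse with entries at most $m'^{-1/2}$ for some $m'\le m$. Apply the packet construction to each, and do the same for $u'$.

For every subspace $W$, fix a $1/2$-net of its $\ell_\infty$ unit ball, of size at most $5^{\Delta c}$. Every point of the ball has the form $\sum_{i\ge0}2^{-i}y_i$ with $y_i$ in the net. By bilinearity, we may assume that each packet vector is $\lambda$ times a net point.

Suppose a packet becomes wide in a layer $i<L$. Then $\lambda^2\lesssim\Delta^3/d$ by (6). The net is independent of the signs of $\Sigma_{i+1}$. For a fixed net vector $y$ and unit vector $z$, Hoeffding's inequality therefore gives
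$$\Pr(|\langle z,Q_iy\rangle|>t\lambda)\le2e^{-t^2/2}.$$
Take a union bound over the nets, the masks, and a net of $m$-sparse $z$. Whp the $m$ largest coordinates of $Q_iy$ have squared norm $\preceq m/d$. Each remaining coordinate then has square $\preceq1/d$.

The negligible edges contribute vectors of squared norm $\preceq d^{-8}$. It thus suffices to bound $\Gamma$ on the following vectors.

- *Final* vectors come from packets that reach layer $L$. They have parameters $(K,c,\lambda)$.
- *Flat* vectors have entries at most $\lambda$, where $\lambda^2\preceq1/d$. For these, put $K=[d]$ and $c=m$.
- *Small* vectors have squared norm $\preceq m/d$.

Up to scaling, the final and flat vectors with a given $c$ range over a family of size $\exp(d^{O(\eta)}c)$ that is independent of $\Omega$.

*Step 2: sampling.* Put $\nu(K)=q|K|+|K\cap\Omega|$. Chernoff's inequality and a union bound show that whp $\nu(K)\lesssim q|K|+c$ for every cone.

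Take two final or flat vectors with $c\ge c'$, and write $\bar\nu=\nu(K\cap K')$. By Bernstein's inequality and a union bound, whp all such pairs satisfy $|\Gamma|\preceq\lambda\lambda'(\sqrt{c\bar\nu}+c)$. Trivially, $|\Gamma|\le\lambda\lambda'\bar\nu$. Together, these give
$$\Gamma(y,y')^2\preceq\lambda^2\lambda'^2\,\bar\nu\min\{c,\bar\nu\}.\tag{8}$$

*Step 3: the size of a final vector.* Write $\nu=\nu(K)$ and $h=\max\{b,1/2\}$. We claim that
$$\lambda^2\preceq Mc^{2h-2}\nu^{-h}.\tag{9}$$
By (P1), $N\nu w^{1/b}\preceq\sum_v\mathrm{In}(v)\,\mathrm{Out}(v)$, where $v$ ranges over the seeds. Lemma 3.3 and $N\lesssim m'/c$ now give
$$\lambda^2=N^2w/m'\preceq k^ad^{\zeta-\tau f(a)}m^{1-b}\,c^{2b-2}\nu^{-b}\le Mc^{2b-2}\nu^{-b},\tag{10}$$
where the last step is (3). This is (9) if $b\ge1/2$.

Suppose $b<1/2$. If $\nu\lesssim c$, then (10) again implies (9). Otherwise $\nu\lesssim q|K|$. In that case, repeat the derivation using Lemma 3.3 with $k=d$ and $(a,b)=(1/3,1/2)$. By (5),
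$$\lambda^2\preceq d^{1/3+\zeta-\tau f_0}m^{1/2}c^{-1}|K|^{-1/2}\preceq Mc^{-1}\nu^{-1/2}.$$
This proves (9).

It follows that $\lambda^2\nu\preceq q$: use (6) when $\nu\lesssim q|K|$, and (9) when $\nu\lesssim c$. Flat vectors also satisfy $\lambda^2\nu\preceq q$.

*Step 4: conclusion.* For two final vectors with $c\ge c'\ge1$, use
$$\bar\nu\le\nu^{1-h}\nu'^h,\qquad\min\{c,\bar\nu\}\le c^{2-2h}\nu^{2h-1}.$$
Then (8) and (9) give $\Gamma^2\preceq M^2$.

If $y$ is flat and $y'$ is final or flat, (8) gives $\Gamma^2\preceq(m/d)\lambda'^2\nu'\preceq mq/d$. If $y$ is small, Cauchy–Schwarz gives $\Gamma^2\le\|y\|_2^2\lambda'^2\nu'\preceq mq/d$. For two small vectors, $|\Gamma|\preceq m/d\le\sqrt{mq/d}$. ∎

## 4 Proof of Theorem 1.1

### 4.1 Below the threshold

Let $\tau<\tau_*$. If $\beta=0$, let $X$ be the set of coordinate vectors. Otherwise, let $X$ consist of the unit vectors with at most $\lfloor\log n/\log(3d)\rfloor$ nonzero entries, all of equal absolute value. In both cases $|X|\le n$.

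**Proposition 4.1.** *There is $c_0>0$ such that, for any $k'=d^{\alpha+o(1)}$, whp a uniform set of $k'$ rows of $Q_0$ contains a row $r$ with*
$$\max_{x\in X}\langle r,x\rangle^2\ge d^{c_0}\epsilon q.\tag{11}$$

*Proof.* We build the product from the output end, one block at a time. This extends the idea in [5] of following one large coordinate through successive blocks.

Let $P$ be the current $k'\times d$ matrix. Suppose we have marked $N$ columns, each containing an entry of absolute value at least $\lambda$, where $\Delta^2\le N\le d/\Delta^2$. Choose $a\in(0,1)$, take $w$ from Lemma 2.2, and assume that $\lambda^2wd\to\infty$. We claim that whp $P\Sigma B$ has at least $Nd^{-\eta f'(a)-o(1)}$ columns containing an entry of absolute value at least $\lambda\sqrt w/2$.

Let $\pi$ match the columns of $P$ to the rows of $B$. Count the pairs $(u,v)$ with $u$ marked and $B(\pi(u),v)^2\ge w$. Given a typical $B$, this count has mean at least $Nd^{-\eta f'(a)-o(1)}$ and variance at most $\Delta$ times its mean. Since $f'\le1$, it is concentrated.

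Condition on $B$ and $\pi(u)$. Another marked column meets $v$ with probability $O(N\Delta/d)=o(1)$. In the row containing the large entry of column $u$, the other contributions to column $v$ have second moment at most $1/(d-1)=o(\lambda^2w)$. By Markov's inequality, all but an $o(1)$ fraction of the pairs give distinct columns with a large entry. This proves the claim. We mark only the guaranteed number of new columns.

Now let $(a,b)$ minimize (1). Put $g=f(a)$, $\sigma=\tau/\tau_*<1$ and $A=\gamma+1-\alpha$, so that $\epsilon q=d^{-A+o(1)}$.

Suppose $\alpha>0$. Put $\tau_1=\alpha/f'(a)$ and $\tau_2=\beta/|f'(b)|$, so that $\tau_1+\tau_2=\tau_*$. Start with $N=k'$ and $\lambda=1$. Use the parameter $a$ for $\sigma\tau_1/\eta$ blocks, which leaves $d^{(1-\sigma)\alpha-O(\eta)}$ marked columns. Keep $d^\kappa$ of them, where $\kappa=(1-\sigma)\alpha/2$. Use the parameter $b$ for the remaining blocks, which gives $d^{\kappa+\sigma\beta-O(\eta)}$ marked columns.

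The corresponding large entries lie in at most $d^\kappa$ rows. Their squares are at least $d^{-\sigma(A+\beta)-O(\eta)}$, because
$$\tau_1(g-af'(a))+\tau_2(g-bf'(b))=\tau_*g-\alpha a+\beta b=A+\beta.$$
Since $A+\beta\le1$, the hypotheses of the claim hold throughout when $\eta$ is small.

Some row $r$ therefore has $\lceil d^{\sigma\beta-O(\eta)}\rceil$ such entries. The vector $x\in X$ that matches their signs, up to an overall sign, has $\langle r,x\rangle^2\ge d^{-\sigma A-O(\eta)}$. As $A>0$ and $\sigma<1$, this gives (11).

Suppose $\alpha=0$, so that $A=1$ and $\tau g=\sigma$. Follow one row through an initial block of $\frac\kappa2d\log d$ steps, with $\kappa$ small. By Lemma 2.2, whp the resulting row $y$ has at most $d^{2\kappa}$ nonzero entries, and $\|y\|_4^4\le d^{-\kappa f_0}$. At least half of its squared norm lies on entries with square at least $d^{-2\kappa}/2$. By Cauchy–Schwarz, there are at least $d^{\kappa f_0}/4$ such entries. Cut the rest of the walk into much shorter blocks and use the parameter $a_*$, for which $f'=0$. We obtain an entry with square at least $d^{-2\kappa-\sigma-o(1)}$, which gives (11). ∎

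*Proof of Theorem 1.1, part 1.* If $\gamma=0$, take $k'=k$. Then whp some $x\in X$ has $\|\Psi_0x\|_2^2\ge d^{c_0}\epsilon\to\infty$.

If $\gamma>0$, we must exclude compensation by the other sampled rows. Take $k'=k/\log d$. A uniform $k'$-set misses any given set of size at most $d/k'$ with probability bounded away from zero. Hence whp there is a set $\mathcal W$ of $(\log d)/q$ rows satisfying (11). Condition on $Q_0$, and choose a witness $x_r\in X$ for each $r\in\mathcal W$.

Generate $\Omega$ as follows. Order $\mathcal W$ and its complement uniformly. Take the first $Z$ rows of the former and the first $k-Z$ rows of the latter, where $Z$ is an independent hypergeometric variable. The mean and variance of $Z$ are asymptotic to $\log d$. Thus $Z\le2\log d$ whp, and $\max_z\Pr(Z=z)=o(1)$.

Let $r$ range over the first $2\log d$ rows of $\mathcal W$. Let $r'$ range over the rows in positions $k-2\log d,\dots,k$ of the complement. Each $\langle r',x_r\rangle^2$ has mean at most $2/d$, so whp their total is at most $(\log d)^3/d\le\epsilon q$.

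On this event, increasing $Z$ from $z$ to any $z'\in(z,2\log d]$ increases $\|\Psi_0x_r\|_2^2$ by at least $(d^{c_0}-1)\epsilon>2\epsilon$, where $r$ is the $(z+1)$st row of $\mathcal W$. So at most one value of $Z\le2\log d$ gives an $\epsilon$-accurate map. ∎

### 4.2 Above the threshold: decomposing a vector

We return to the setting of Section 3. Proposition 3.4 loses a factor $d^{O(\eta)}$. To remove it, we split a vector into parts that are either much sparser or much flatter than the scale $p$.

Choose $r$ with $\tau(1-\varphi(r))<\zeta/3$. Then choose $\kappa>0$ with $35\kappa r<\zeta/3$ and $100\kappa<1-\beta$. Finally, take $\eta$ sufficiently small compared with $\kappa$.

Let $H_\ell$ be the set of vertices in layer $\ell$ reached from layer $0$ by a path of weight at least $d^{-35\kappa}$. Let $Y_0=[d]$, and let $Y_{\ell+1}$ be the set of neighbors of $H_\ell$ in layer $\ell+1$. Summing the $r$th powers of the path weights gives
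$$\mathbb E|H_\ell|\lesssim d^{1+35\kappa r-\ell\eta\varphi(r)}.$$
Hence (7) holds whp.

Given a unit vector $x$, set $v_0=x$. In layer $\ell$, split $v_\ell=t_\ell+z_\ell+h_\ell$ into parts with disjoint supports:

- $t_\ell$ contains the entries with square at most $d^{-\kappa}/p$;
- $z_\ell$ contains the entries in $H_\ell$ with square in $(d^{-\kappa}/p,\,d^\kappa/p]$;
- $h_\ell$ contains the rest.

Set $v_{\ell+1}=A_{\ell+1}z_\ell$. Then $v_\ell$ is supported on $Y_\ell$, has norm at most $1$, and vanishes for $\ell=L$.

**Lemma 4.2.** *Whp, for every $x$, every masked walk and every $\ell$, the vector $h_\ell$ has at most $2pd^{-\kappa}$ nonzero entries.*

*Proof.* At most $pd^{-\kappa}$ entries have square above $d^\kappa/p$. Call a vertex $j$ of layer $\ell$ *large* if $v_\ell[j]^2>d^{-\kappa}/p$. We must count the large vertices outside $H_\ell$. Put $S_i=\mathrm{supp}\,z_i$, so that $|S_i|\le pd^\kappa$.

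Let $\xi\ge3\kappa$, and let $j$ be a large vertex reached from layer $0$ by no path of weight at least $d^{-\xi}$. Expand $v_\ell[j]$ backward using $v_i=A_iz_{i-1}$, stopping each path as soon as its weight falls below $d^{-\xi}$. There are at most $L\Delta d^\xi$ terms, and a term of weight $w$ has size at most $\sqrt{wd^\kappa/p}$. The terms with $w<d^{-3\xi}$ contribute $o(\sqrt{d^{-\kappa}/p})$. Therefore:

$(*)$ At least $d^{\xi/2-\kappa}/2$ paths of weight at least $d^{-3\xi}$ lead from $\bigcup_iS_i$ to $j$.

First take $\xi=26\kappa$. Run the packet construction from each $S_i$, with $m=pd^\kappa$. The packets of weight $\gtrsim d^{-78\kappa}$ have cones of size $\lesssim pd^{79\kappa}$, so none is wide. By $(*)$ and (P2), $j$ lies in the cone of such a packet with $N\gtrsim d^{12\kappa}$. By (P1), this cone has $\lesssim pd^{-11\kappa}$ seeds. Let $\mathcal K$ be the collection of these $\lesssim1$ cones, over all layers.

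Now let $j\notin H_\ell$ be large, and apply $(*)$ with $\xi=3\kappa$. The resulting paths have weight at least $d^{-9\kappa}$. Their starting points are large, and are reached from layer $0$ by no path of weight at least $d^{-26\kappa}$. Each starting point therefore lies in a cone of $\mathcal K$. More than $\omega^L$ of the paths start in the same cone and have the same type.

Extend that cone along this type. The successive cones $K$ have size $\lesssim pd^{88\kappa}$, so Lemma 3.1 applies. At most $\omega^L$ of the paths avoid all the sets $I(K)$, so one of them meets such a set. Over all choices of cone and type, the sets $I(K)$ contain $\lesssim pd^{-11\kappa}$ vertices. Each of these vertices starts at most $d^{9\kappa}$ paths of weight at least $d^{-9\kappa}$ to layer $\ell$. There are thus $\lesssim pd^{-2\kappa}$ possible $j$. ∎

### 4.3 Putting the parts together

*Proof of Theorem 1.1, part 2.* We may assume that the given set $X$ consists of unit vectors. Constants denoted by $C$ may depend on $L$.

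Put $E_\ell=Q_\ell^TGQ_\ell$ and $y_\ell=z_\ell+\sum_{i\le\ell}A_\ell\cdots A_{i+1}h_i$. Since $y_0+t_0=x$ and $y_\ell+t_\ell=A_\ell y_{\ell-1}$,
$$\|\Psi_0x\|_2^2-1=\sum_{\ell<L}\langle t_\ell,E_\ell(t_\ell+2y_\ell)\rangle+\langle y_L,Gy_L\rangle.\tag{12}$$
As $y_L=\sum_iQ_ih_i$, Proposition 3.4 and Lemma 4.2 show that the last term is $o(\epsilon)$ in every masked walk.

Choose $\delta=d^{O(\eta)}\epsilon$ to exceed both $\Delta\epsilon$ and the bound of Proposition 3.4 for $m=p$. Then $d^{-\kappa/2+o(1)}\delta=o(\epsilon)$. Define the truncated mean
$$e_\ell:=\frac1d\sum_jE_\ell(j,j)\,1\{|E_\ell(j,j)|\le\delta\}.$$
We claim that whp, for all $x\in X$, all masked walks, all $\ell<L$, and $y\in\{t_\ell,y_\ell\}$,
$$|\langle t_\ell,E_\ell y\rangle-e_\ell\langle t_\ell,y\rangle|\le C\sqrt{p/k}\,\Big(1+\max_{D\in\mathcal D}\|\Psi_\ell Dy\|_2\Big)+o(\epsilon).\tag{13}$$
Since $n\ge d$, there are only $e^{O(p)}$ cases to consider. Each concentration estimate below is applied with failure probability $e^{-Cp}$, for a large enough $C$. Note that $t=t_\ell$ and $y$ are determined by the first $\ell$ blocks and have bounded norms.

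*Large coordinates.* Let $\|v\|_{(p)}$ be the maximum of $\|v_I\|_2$ over $I\subseteq Y_\ell$ with $|I|\le p$. We first show that
$$\|E_\ell Dy\|_{(p)}\lesssim\delta\qquad\text{for all }D\in\mathcal D.\tag{14}$$
The terms of $y$ that come from some $h_i$ are covered by Proposition 3.4.

For $t_\ell$ and $z_\ell$ we use the block argument of Krahmer and Ward [10]. Sort the entries into blocks of size $p$. Proposition 3.4 covers the first block. For the others, condition on everything except the signs of $\Sigma_{\ell+1}$. These signs do not affect the event that all $p\times p$ submatrices of $E_\ell$ indexed by $Y_\ell$ have norm at most $\delta$. On that event, pairing with a fixed $p$-sparse unit vector, in the coordinates after $\Sigma_{\ell+1}$, gives a Rademacher sum of variance at most $\delta^2/p$. Hoeffding's inequality and a net of size $e^{O(p\log d)}$ prove (14).

*Off-diagonal terms.* For $D\in\mathcal D$, let $J$ be the set of its positive entries. If $2^s\le d<2^{s+1}$, then $D$ is positive on at least $2^{s-1}-1$ of the labels below $2^s$. So $|J|\ge d/5$. For uniform $D$ and $i\ne j$, we have $\Pr(i\in J,\ j\notin J)=1/4$. Hence
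$$\langle t,E_\ell y\rangle=\sum_it[i]y[i]E_\ell(i,i)+\frac4{|\mathcal D|}\sum_D\langle t_J,E_\ell y_{J^c}\rangle.$$
For a given $J$, condition on everything except the restriction of $\Sigma_{\ell+1}$ to $J$. Lemma 2.1 gives
$$|\langle t_J,E_\ell y_{J^c}\rangle|\le C\sqrt{p/d}\,\|E_\ell y_{J^c}\|_2+C\sqrt p\,\|t\|_\infty\|E_\ell y_{J^c}\|_{(p)}.$$
Here $y_{J^c}=(y-Dy)/2$. The second term is $o(\epsilon)$, by (14) and $\sqrt p\,\|t\|_\infty\le d^{-\kappa/2}$. The first is bounded by the right side of (13), because $\|E_\ell v\|_2\le q^{-1/2}\|\Psi_\ell v\|_2+\|v\|_2$.

*Diagonal terms.* On $Y_\ell$ we have $|E_\ell(i,i)|\le\delta$, so truncation does not change the diagonal sum. By Hoeffding's inequality for $\Sigma_{\ell+1}$, the truncated sum differs from $e_\ell\langle t,y\rangle$ by at most $C\sqrt p\,\|t\|_\infty\delta=o(\epsilon)$. This proves (13).

*Closing the estimate.* Fix $x$, and let $\Lambda$ be the maximum of $\|\Psi_\ell t_\ell\|_2$ over all $\ell$ and all masked walks. Changing $D_{\ell+1}$ does not change $t_\ell$ or $y_\ell$. Since $\mathcal D$ is a group, $\|\Psi_\ell Dt_\ell\|_2\le\Lambda$. In each masked walk,
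$$\Psi_\ell y_\ell=\Psi_Ly_L+\sum_{i>\ell}\Psi_it_i,\qquad\|\Psi_Ly_L\|_2^2=\|y_L\|_2^2+o(1).$$
Thus $\|\Psi_\ell Dy_\ell\|_2\le C(1+\Lambda)$.

The diagonal entries of $E_\ell$ sum to zero and are at least $-1$, so $e_\ell\le1$. Taking $y=t_\ell$ in (13) gives $\Lambda^2\le C(1+\Lambda)$. Hence $\Lambda$ is bounded, and the right side of (13) is at most $C\sqrt{p/k}+o(\epsilon)$.

It remains to show that $e_\ell=o(\epsilon)$ for the unmasked walk. By (7), only $\ell\eta\le1+\zeta$ matters. For such $\ell$, (2) and (4) give
$$\mathbb E\,E_\ell(j,j)^2\le q^{-1}\,\mathbb E\sum_iQ_\ell(i,j)^4\le q^{-1}\Big(d^{-2f_0(\tau-1-\zeta)+o(1)}+\frac3{d-1}\Big)=O(\epsilon^2).$$
Since $E_\ell$ has trace zero, whp
$$|e_\ell|\le\frac1{\delta d}\sum_jE_\ell(j,j)^2\le\frac{\epsilon^2\log d}{\delta}=o(\epsilon).$$
Now (12) gives $|\|\Psi_0x\|_2^2-1|\le C\sqrt{p/k}+o(\epsilon)$ for all $x\in X$. ∎

## 5 Proof of Theorem 1.2

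*Upper bound.* As $a\to0$ and $b\to1$, we have $a/f(a)\to1$ and $(1-b)/f(b)\to1/\mu$. So $\tau_*(\alpha,\beta,0)<\tau$ for some $\alpha\in(\beta,1)$.

Apply Theorem 1.1 with accuracy $\epsilon/3$ and a constant between $\tau_*$ and $\tau$ to reduce the dimension to $d'=\lfloor d^\alpha\rfloor$. Apply it again in dimension $d'$, with exponents $(\beta/\alpha,\beta/\alpha,0)$, to reach dimension $O(\epsilon^{-2}\log n)$. The second walk has $O(d'\log d')=o(d)$ steps.

*Lower bound.* Here $\mu$ plays the role of the entropic constant in the cutoff for repeated averages [2]. If $\beta=0$, let $X$ be the set of coordinate vectors. Otherwise, let $X$ be a $1/d$-net of the $s$-sparse unit vectors, where $s=\lfloor\log n/(3\log d)\rfloor$. We may take $|X|\le n$. Fix $\kappa\in(0,1/2)$ with $\tau-1+2\kappa<\beta/\mu$.

Condition on the first $d^{1-\kappa}$ deleted coordinates. Regard deleted coordinates as frozen, so that the evolution remains orthogonal. Call one of these coordinates *idle* if it is untouched by the last $\frac12(1-2\kappa)d\log d$ steps before its deletion, or by all earlier steps if there are fewer. Each is idle with probability at least $d^{-1+2\kappa-o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, the number of idle coordinates is whp at least half its mean.

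If $\beta=0$, the row of an idle coordinate is a coordinate vector. Suppose $\beta>0$. The row $y$ at the start of the idle period is independent of the event of being idle. It is produced by at most $\frac{\tau'}2d\log d$ steps, where $\tau'=\max\{0,\tau-1+2\kappa\}<\beta/\mu$.

Let $0<r<1$, and generate $y$ by applying the transposed steps in reverse order. Averaged over the two orders of a selected pair $\{i,j\}$, the new value of $y[i]^2$ is $Uy[i]^2+Vy[j]^2$. By concavity and subadditivity of $t\mapsto t^r$, each step multiplies $\mathbb E\sum_i|y[i]|^{2r}$ by at most $1+(2+o(1))|\varphi(r)|/d$. The expected squared norm of $y$ outside its $s$ largest entries is therefore at most
$$s^{r-1}\,\mathbb E\sum_i|y[i]|^{2r}\le d^{-(1-r)\beta+\tau'|\varphi(r)|+o(1)}.$$
The exponent is negative for $r$ close to $1$.

By Markov's inequality, whp some deleted row lies within $o(1)$ of a point $x\in X$. After the first $d^{1-\kappa}$ deletions, the surviving part of the image of $x$ has squared norm $o(1)$. From then on, the surviving squared norm divided by the number of survivors is a martingale. The conditional expectation of the squared norm of the output is thus $o(1)$, and Markov's inequality completes the proof. ∎

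## References

[1] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39 (2009), 302–322.

[2] S. Chatterjee, P. Diaconis, A. Sly and L. Zhang. A phase transition for repeated averages. *Ann. Probab.* 50 (2022).

[3] R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557, 2026.

[4] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50 (1979), 279–293.

[5] V. Jain and C. Mizgerd. Total variation cutoff for Kac's walk on the sphere. arXiv:2607.13401, 2026.

[6] V. Jain, N. S. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. *Ann. Appl. Probab.* 32 (2022). arXiv:2003.10069.

[7] V. Jain, N. S. Pillai and A. Smith. Kac meets Johnson and Lindenstrauss: a memory-optimal, fast Johnson-Lindenstrauss transform. Preprint, 2020.

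[8] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11 (1983), 286–295.

[9] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26 (1984), 189–206.

[10] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.* 43 (2011), 1269–1281.

[11] N. S. Pillai, A. Smith and V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.

[12] Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* 13 (2000), 343–356.

[13] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Proof of Lemma 2.2

Since $B^T$ has the same law as $B$, it suffices to treat columns.

*Part 1.* Start with one influenced coordinate. Whenever a step selects exactly one influenced coordinate, declare the other influenced too. Their number $N_t$ bounds the size of the support, and increases with probability at most $2N_t/d$. Each step therefore multiplies the expectation of $N_t(N_t+1)\cdots(N_t+j-1)$ by at most $1+2j/d$. Hence $\mathbb EN_t^j\le d^{j\eta+o(1)}$ throughout the block. Markov's inequality with $j>2/\eta$ and a union bound prove part 1.

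*Part 2.* Put $Z_t=\sum_i|y_t[i]|^{2r}\le1$. A step selects two influenced coordinates with probability $O(N_t^2/d^2)$. Otherwise, it either leaves $y_t$ unchanged or splits one squared entry in the proportions $U$ and $V$. Thus
$$\mathbb EZ_{t+1}=(1-2\varphi(r)/d)\,\mathbb EZ_t+O(\mathbb EN_t^2/d^2).$$
The accumulated error is at most $d^{2\eta-1+o(1)}$, which is negligible compared with $d^{-\eta\varphi(r)}$.

*Part 3.* Put $r=1/a$, and fix $\iota>0$. Apply part 2 at $r\pm h$, for $h$ sufficiently small. It shows that the entries whose squares lie outside $[d^{-\eta(\varphi'(r)+\iota)},d^{-\eta(\varphi'(r)-\iota)}]$ contribute an $o(1)$ fraction of $\mathbb E\sum_i|y[i]|^{2r}$. A column therefore has, in expectation, at least $d^{\eta(r\varphi'(r)-\varphi(r)-r\iota)-o(1)}$ entries inside this interval.

Let $\iota\to0$ slowly, and use
$$\varphi'(r)=f(a)-af'(a),\qquad r\varphi'(r)-\varphi(r)=-f'(a).$$
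This gives the required bound on the expected count.

Resampling one step changes $B$ only on a submatrix. Its rows lie in the supports of at most four columns of the later product, and its columns lie in the supports of at most four rows of the earlier product. By the Efron–Stein inequality, the count has variance at most $d^{1+4\eta+o(1)}$. Its mean is at least $d^{1-\eta-o(1)}$, so Chebyshev's inequality applies.

*Inequality (2).* Expand the fourth powers of the two rotated coordinates. The odd terms cancel when we average over the two orders of the pair. This gives
$$\mathbb E\|y_{t+1}\|_4^4\le\Big(1-\frac{2\varphi(2)}d\Big)\mathbb E\|y_t\|_4^4+\frac{6\varphi(2)}{d(d-1)},$$
and (2) follows by iteration. ∎

## B Proof of Lemma 2.3

*Part 1.* Parametrize the pairs in (1) by $g=f(a)=f(b)$, and let $F(g)$ be the numerator. The ratio $F(g)/g$ tends to infinity as $g\to0$, so the minimum is attained. We have $F'(g)=\alpha/f'(a)+\beta/|f'(b)|$. If $\alpha>0$, this tends to infinity as $g\to\max f$. The minimum is then interior, and $F'(g)=F(g)/g=\tau_*$. If $\alpha=0$, then $F=1$ and the minimum is at $a=b=a_*$.

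*Part 3.* Using $-\log U\ge V+V^2/2$ and its symmetric counterpart,
$$\varphi'(3)\ge\mathbb E\big[UV(1-\tfrac32UV)\big]\ge\tfrac58f_0.$$
Hence $f'(1/3)=3f_0-3\varphi'(3)\le\frac65f_0$. Put $x=\gamma+(1-\alpha+\beta)/2\le1/2$. If $b<1/2$, then $1/3<a<1/2$ and $F\ge x+a$. By concavity,
$$f(a)\le f_0\big(1+\tfrac65(a-\tfrac13)\big)\le f_0\,\frac{x+a}{x+1/3}.$$
Therefore $\tau_*\ge(x+1/3)/f_0$.

*Part 2.* If $b<1/2$, this follows from part 3, since $f_0\le1/4$. Otherwise $a\le1/3$, so $f(a)\le\min\{a,f_0\}$. Also $F\ge\gamma+(1-\alpha)/2+a$. Dividing by $f(a)$ gives $\tau_*\ge1+(\gamma+(1-\alpha)/2)/f_0$. ∎
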